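# A second derivative SQP method: the optimal local order without linear independence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Gould and Robinson (RAL-TR-2009-002) proved that their second-derivative SQP method converges quadratically to a nondegenerate minimizer when the Hessians are Lipschitz continuous. Their method allows a choice of the multiplier estimate at which the Hessian of the Lagrangian is evaluated. We determine the rate that the best estimate can guarantee when linear independence of the active constraint gradients is weakened to the Mangasarian–Fromovitz condition, with second-order sufficiency at every multiplier. For unit steps from the inequality constrained subproblem, the optimal R-order is $(1+\sqrt5)/2$.

The lower bound covers every deterministic, locally bounded estimate that does not use second derivatives at the current point; it may use everything evaluated earlier. For each such estimate we construct a problem with seven variables and five constraints, and a run whose errors satisfy $\varepsilon_{k+1}\asymp\varepsilon_k\varepsilon_{k-1}$. For a penalty parameter of at least two and uniformly positive-definite predictor matrices, the complete inequality constrained variant of the Gould–Robinson algorithm produces this run. We also give an estimate for which the local iteration attains this order, without strict complementarity or a constant rank condition.

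**Keywords:** Nonlinear programming, sequential quadratic programming, nonunique multipliers, order of convergence, lower bounds

**AMS classification:** 49M37, 65K05, 90C30, 90C55, 90C60.

## 1. Introduction

In [6], Gould and Robinson analyzed the local behavior of a sequential quadratic programming (SQP) method for the problem

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad c(x)\ge0,$$

where $c:\mathbb R^n\to\mathbb R^m$. Each iteration solves a convex predictor subproblem, forms a multiplier estimate $y_k^F$, and only then evaluates the Hessian of the Lagrangian. Their Theorems 4.1 and 4.2 give Q-quadratic convergence for any estimate with error $O(\|x_k-x^*\|)$ that vanishes on the inactive constraints. They assume Lipschitz Hessians, second-order sufficiency, strict complementarity and the linear independence constraint qualification (LICQ).

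Without the LICQ the multipliers need not be unique, and equally accurate estimates can give very different Hessians. We ask whether a good choice of $y_k^F$ can compensate when the LICQ is replaced by the Mangasarian–Fromovitz constraint qualification (MFCQ). For steps from the inequality constrained subproblem, we show that it can secure the order $(1+\sqrt5)/2$ and no more, if it is deterministic, locally bounded, and made before second derivatives are evaluated at $x_k$.

The closest earlier work is by Fischer [5], who computes the estimate from an auxiliary quadratic program. He proves quadratic convergence under the MFCQ, second-order sufficiency, a constant rank condition and a weak complementarity condition. Wright [12] showed that ordinary SQP may converge only linearly when multipliers are not unique, while Bonnans [1] obtained fast convergence without strict complementarity when they are. Fast convergence on degenerate problems can also be obtained by changing the subproblem, through stabilization [4, 7, 12, 14, 15] or by enforcing only some linearized constraints [13]. We know of no earlier lower bound that holds over a general class of multiplier estimates.

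Section 2 proves the lower bound, first for the local iteration and then for the complete algorithm of [6]. Section 3 gives an estimate that attains it. Section 4 records the limits of these results.

### 1.1. Notation and definitions

We write $g$ for the gradient of $f$, $J$ for the Jacobian of $c$, and $H(x,y)$ for the Hessian of $f(x)-y^Tc(x)$ with respect to $x$. A subscript $k$ or superscript $*$ denotes evaluation at $x_k$ or $x^*$. The active and inactive sets at $x^*$ are $\mathcal A$ and $\mathcal I$. Unmarked norms are Euclidean, $e_j$ is a coordinate vector, $[v]^-=\min(0,v)$, and $\varepsilon_k=\|x_k-x^*\|$. We write $a_k\asymp b_k$ if $a_k/b_k$ lies between two positive constants. Orders of convergence are as in [10, Chapter 9], so the R-order of a method is the worst order among its convergent runs.

The multiplier set and the critical cone are

$$Y=\{y\ge0: g^*=J^{*T}y,\ y_{\mathcal I}=0\},\qquad \mathcal C=\{v: J^*_{\mathcal A}v\ge0,\ g^{*T}v\le0\}.$$

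**Assumption 1.1.** *The functions $f$ and $c$ have Lipschitz continuous second derivatives near the feasible point $x^*$, and $Y\ne\emptyset$. The MFCQ holds, that is, $J^*_{\mathcal A}d>0$ for some $d$. Finally, $v^TH(x^*,y)v>0$ for all $y\in Y$ and all nonzero $v\in\mathcal C$.*

### 1.2. Algorithm overview

For a symmetric matrix $M$, consider the subproblem

$$\mathrm{QP}(x,M)\qquad \underset{s}{\text{minimize}}\ \ g(x)^Ts+\tfrac12s^TMs\quad\text{subject to}\quad \ell(s)\overset{\rm def}{=}c(x)+J(x)s\ge0 .$$

The local analysis in [6] reduces the method to unit steps from this subproblem. We study that iteration in the following form.

**Algorithm 1.1.** The local iteration.

Given $x_0$, for $k=0,1,\dots$:

1. Evaluate $f_k,g_k,c_k,J_k$ and choose $y_k^F$.
2. Evaluate $H_k=H(x_k,y_k^F)$.
3. Let $s_k$ be a KKT point of least norm for $\mathrm{QP}(x_k,H_k)$, and set $x_{k+1}=x_k+s_k$.

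**Definition 1.1. (Bounded rule)** *A* rule *is any deterministic map that produces $y_k^F$ from*

- *the points $x_0,\dots,x_k$,*
- *the values and first derivatives of $f$ and $c$ at these points, and*
- *the Hessians of $f$ and of every $c_i$ at $x_0,\dots,x_{k-1}$.*

*It is* bounded *if there is $\Gamma\ge0$ with the following property. For each problem satisfying Assumption 1.1 there is a neighborhood of $x^*$ such that*

$$\|y_k^F\|_\infty\le\Gamma+\max_{y\in Y}\|y\|_\infty$$

*whenever the iterates $x_0,\dots,x_k$ of a run all lie in that neighborhood.*

No continuity or limit on computation is imposed. Any rule with $\operatorname{dist}(y_k^F,Y)=O(\varepsilon_k)$ is bounded. So are the predictor multipliers of [6] for a fixed penalty parameter $\sigma$, which lie in $[0,\sigma]^m$, with any of the diagonal or BFGS matrices proposed there.

The following variant of Wright's example [12] shows that the obvious rule can be slow.

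**Example 1.1.** Minimize $z$ subject to $z\ge a_iu^2/2$, where $a=(1/12,1/4)$. Let $y^F$ be the multiplier $\pi$ of the predictor subproblem $\mathrm{QP}(x,I)$. Its solution satisfies $s_u=-(a^T\pi)u$ and $\pi_1+\pi_2=1+s_z$.

For $x$ near $0$ with $u\neq0$, the component $s_z$ is small (Lemma 3.2), so $u^2/2+us_u>0$. The first constraint is then slack, and $a^T\pi=\pi_2/4$ is close to $1/4$. The SQP step minimizes

$$\max_i a_i(u^2/2+us_u)+\tfrac12(a^T\pi)s_u^2 .$$

Since $a_1<a^T\pi/2<a_2$, the minimizer is the kink $s_u=-u/2$. The next iterate is $(u/2,0)$, and convergence is linear.

## 2. A lower bound for every bounded rule

We choose the derivatives at each iterate in response to the rule, and afterwards join these choices into a single problem. The general technique is the resisting oracle of Nemirovsky and Yudin [9], combined with interpolation along a run as in [2].

Fix a bounded rule, and put $\Lambda=\Gamma+1$ and $K=\Lambda+2$. In Sections 2.1 and 2.2, the constants in $O(\cdot)$ depend only on $\Lambda$, and $\tau>0$ is sufficiently small in terms of $\Lambda$.

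### 2.1. One step on a model problem

For $w,\nu\in\mathbb R^3$ and $z\in\mathbb R$, let $\Phi(w,\nu,z)$ be the quadratic map with components

$$\begin{gathered}
f=\tfrac12\|w\|^2+\nu_1+\nu_2+\nu_3+z,\\
c_1=\nu_1-w_2\nu_3,\qquad c_2=\nu_2-w_3\nu_1,\qquad c_3=\nu_3-w_1\nu_2,\\
c_4=z,\qquad c_5=z-w^T\nu .
\end{gathered}\tag{2.1}$$

A cyclic shift of the indices $1,2,3$ leaves this problem unchanged. A *chart* is a pair $(T,\bar u)$ with $T\in\mathbb R^{3\times3}$ nonsingular. For $x=(u,\nu,z)$ it defines

$$\Phi_{T,\bar u}(x)=\Phi(T(u-\bar u),\nu,z).$$

At $(\bar u,0,0)$ all five constraints are active, the MFCQ holds, and

$$Y=\{(1,1,1,1-t,t):0\le t\le1\}.\tag{2.2}$$

The critical cone is the $u$-space. On it the Hessian of the Lagrangian is $T^TT$ for every $y$, so Assumption 1.1 holds.

**Definition 2.1.** *The point $x$ is* in position *for $(T,\bar u)$ with scales $(\rho_-,\rho)$ if, after a cyclic shift of indices,*

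$$T(u-\bar u)=(\alpha,0,\gamma),\qquad \nu=(0,\beta,0),$$

*where*

$$\tfrac14\rho\le|\alpha|\le K\rho,\quad |\gamma|\le K\rho,\quad 0\le z\le\rho,\quad \tfrac18\rho\rho_-\le|\beta|\le2K\rho\rho_-,\tag{2.3}$$

$$0<\rho_-\le\tau,\qquad \rho_-^2\le\rho\le2K\tau\rho_- .\tag{2.4}$$

These inequalities imply

$$|\beta|\le2K\tau\rho,\qquad \rho^2\le16K\tau|\beta|,\qquad \beta^2\le4K^2\rho^3.\tag{2.5}$$

For $0<t\le\tau$, the point given by

$$\alpha=t^2,\qquad\beta=t^3,\qquad\gamma=z=0\tag{2.6}$$

is in position with scales $(t,t^2)$.

At a point in position, the linearizations of $c_4$ and $c_5$ cross close to the solution. The appropriate estimate has $y_5=1$ if the solution lies on one side of the crossing and $y_5=0$ if it lies on the other. The side can be changed by altering the Hessians by $O(\rho_-)$, which Lipschitz continuity permits between consecutive iterates. The first three constraints then recreate the configuration at the next iterate.

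**Lemma 2.1.** *Let $x$ be in position for $(T,\bar u)$ with scales $(\rho_-,\rho)$, and let $\|T-I\|\le1/10$ and $\|y\|_\infty\le\Lambda$. There is a chart $(T_+,\bar u_+)$ with the properties below. Here $\Psi$ is the quadratic map with the value and first derivative of $\Phi_{T,\bar u}$ at $x$ and the second derivative of $\Phi_{T_+,\bar u_+}$.*

(i) *For $(f,c)=\Psi$, the problem $\mathrm{QP}(x,H(x,y))$ has a unique KKT point $s$ of least norm, and $x+s$ is in position for $(T_+,\bar u_+)$ with scales $(\rho,|\beta|)$.*

(ii) *$T_+-T=O(\rho_-)$ and $\bar u_+-\bar u=O(|\beta|)$.*

(iii) *The affine map $\Psi-\Phi_{T_+,\bar u_+}$ has value $O(\rho^3)$ at $x$ and derivative $O(\rho^2)$.*

**Proof.** Define

$$\theta=\begin{cases}\ \ \,\beta/\alpha&\text{if }y_5\le1/2,\\-\beta/\alpha&\text{if }y_5>1/2,\end{cases}\qquad T_+=(I+\theta e_2e_1^T)T.\tag{2.7}$$

Then $\theta=O(\rho_-)$. This determines $\Psi$, because the second derivative of $\Phi_{T_+,\bar u_+}$ does not depend on $\bar u_+$.

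We first solve the subproblem. Use the variables $p=T_+s_u$, $q=s_\nu$ and $\zeta=z+s_z$, so that $Ts_u=(p_1,\,p_2-\theta p_1,\,p_3)$. Up to a constant, the objective is

$$\alpha p_1+\gamma p_3+q_1+q_2+q_3+\zeta+\tfrac12\|p\|^2+y_1p_2q_3+y_2p_3q_1+y_3p_1q_2+y_5p^Tq.\tag{2.8}$$

The linearized constraints are

$$\begin{gathered}
\ell_1=q_1,\qquad \ell_2=\beta+q_2-\gamma q_1,\qquad \ell_3=q_3-\alpha(\beta+q_2)-\beta p_1,\\
\ell_4=\zeta,\qquad \ell_5=\zeta-\alpha q_1-\gamma q_3-\beta(p_2-\theta p_1).
\end{gathered}\tag{2.9}$$

Let $\pi$ denote their multipliers. Stationarity in $\zeta$ and $q$ gives $\pi_4+\pi_5=1$ and

$$\begin{aligned}
\pi_3&=1+y_1p_2+y_5p_3+\gamma\pi_5,\\
\pi_2&=1+y_3p_1+y_5p_2+\alpha\pi_3,\\
\pi_1&=1+y_2p_3+y_5p_1+\gamma\pi_2+\alpha\pi_5 .
\end{aligned}\tag{2.10}$$

At a KKT point with $\|p\|_\infty\le1/(4\Lambda)$, these three multipliers are positive. Hence $\ell_1=\ell_2=\ell_3=0$, which gives

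$$q=(0,-\beta,\beta p_1),\qquad \ell_5=\zeta-h,\qquad h\overset{\rm def}{=}\beta\big(p_2+(\gamma-\theta)p_1\big).$$

Conversely, impose these three equalities and eliminate $q$. The remaining constraints are $\zeta\ge\max(0,h)$. The objective becomes

$$\zeta+\tfrac12\|p\|^2+\beta p_1(y_1p_2+y_5p_3)$$

plus an affine function of $p$ with gradient $O(\rho)$. This problem is convex, and strongly convex in $p$. It has exactly one KKT point, at which $p=O(\rho)$ and $\zeta=\max(0,h)$.

By (2.10), the multipliers $\pi_1,\pi_2,\pi_3$ at this point are $1+O(\rho)$, so it is a KKT point of the full subproblem. Its norm is $O(\rho)$, whereas every other KKT point has $\|p\|_\infty>1/(4\Lambda)$. It is therefore the unique one of least norm.

Stationarity in $p$ now reads

$$\alpha+p_1=\beta(y_3-\pi_3+\theta\pi_5),\qquad p_2=\beta(y_5-\pi_5-y_1p_1),\qquad \gamma+p_3=-\beta y_5p_1 .\tag{2.11}$$

Thus $|\alpha+p_1|\le K|\beta|$ and $|p_2|\le K|\beta|$. By (2.3) and (2.5), we also have $\rho/8\le|p_1|\le2K\rho$.

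We claim that

$$|p_2|\ge|\beta|/4.\tag{2.12}$$

Both $\theta(\alpha+p_1)$ and $\gamma p_1$ are $O(\tau|\beta|)$, the latter by (2.5). Hence

$$h=\beta\big(p_2+\theta\alpha+O(\tau|\beta|)\big).\tag{2.13}$$

Suppose that $|p_2|<|\beta|/4$.

- If $y_5\le1/2$, then $\theta\alpha=\beta$ and $h>0$. The fourth constraint is slack, so $\pi_5=1$.
- If $y_5>1/2$, then $\theta\alpha=-\beta$ and $h<0$. The fifth constraint is slack, so $\pi_5=0$.

In both cases $|y_5-\pi_5|\ge1/2$. Equation (2.11) then gives $|p_2|\ge(1/2-O(\tau))|\beta|$, a contradiction. This proves (2.12).

Define $\bar u_+$ by

$$T_+(u+s_u-\bar u_+)=(\alpha+p_1,\ p_2,\ 0).$$

We have $\nu+q=(0,0,\beta p_1)$, and $0\le\zeta=O(\beta^2)$ by (2.13). Reading the indices in the order $2,3,1$, the new parameters are

$$\alpha_+=p_2,\qquad\gamma_+=\alpha+p_1,\qquad\beta_+=\beta p_1,\qquad z_+=\zeta .$$

The estimates above give (2.3) for the scales $(\rho,|\beta|)$, and (2.5) gives (2.4). This proves (i).

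Next put $w=T(u-\bar u)$ and $w'=T_+(u-\bar u_+)$. By (2.11),

$$w'=(\alpha,0,-p_3)=w+\beta y_5p_1e_3=w+O(\rho|\beta|).$$

Therefore $T_+(\bar u_+-\bar u)=w+\theta\alpha e_2-w'=O(|\beta|)$, which proves (ii).

Finally, $w'-w=O(\rho^2)$, and $D_w\Phi=O(\rho)$ between $(w,\nu,z)$ and $(w',\nu,z)$. The two values in (iii) thus differ by $O(\rho^3)$, and their derivatives in $\nu$ and $z$ differ by $O(\rho^2)$. Their derivatives in $u$ differ by

$$D_w\Phi(w',\nu,z)T_+-D_w\Phi(w,\nu,z)T=\theta\,\partial_{w_2}\Phi(w,\nu,z)\,e_1^TT+O(\rho^2).$$

Since $w_2=\nu_3=0$, the only nonzero component of $\partial_{w_2}\Phi(w,\nu,z)$ is $-\beta$. By (2.5), $|\theta\beta|\le4\beta^2/\rho=O(\rho^2)$. This proves (iii). □

### 2.2. A slow run of the local iteration

**Theorem 2.1. (Lower bound)** *For every bounded rule and every $\delta>0$, there is a problem* (NP) *with $n=7$ and $m=5$, and a point $x^*$, such that*

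(i) *the second derivatives are globally Lipschitz continuous, Assumption 1.1 holds, and $Y$ is the segment (2.2), which contains strictly positive multipliers;*

(ii) *Algorithm 1.1 has an infinite run converging to $x^*$ with $0<\varepsilon_k\le\delta$ and*

$$C^{-1}\varepsilon_k\varepsilon_{k-1}\le\varepsilon_{k+1}\le C\varepsilon_k\varepsilon_{k-1}\qquad\text{for all }k\ge1.\tag{2.14}$$

*The Lipschitz constant and $C$ depend only on $\Gamma$. The run has R-order exactly $(1+\sqrt5)/2$, and $\varepsilon_{k+1}/\varepsilon_k^2\to\infty$.*

**Proof.** We first construct charts $(T_k,\bar u_k)$, quadratic maps $\Psi_k$, and points $x_k$ in position for the $k$th chart with scales $(\rho_{k-1},\rho_k)$. Write $\Phi_k=\Phi_{T_k,\bar u_k}$. The points are divided into consecutive runs. Begin with the chart $(I,0)$ and the point (2.6) with $t=\tau$.

At stage $k$, give the rule the points of the current run, the values and derivatives of $\Psi_j$ at its earlier points $x_j$, and the value and first derivative of $\Phi_k$ at $x_k$. Let $y$ be its answer.

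- If $\|y\|_\infty\le\Lambda$, apply Lemma 2.1 to obtain $\Psi_k$, the next chart, $x_{k+1}=x_k+s$ and $\rho_{k+1}=|\beta|$.
- Otherwise, keep the chart and put $\Psi_k=\Phi_k$. Start a new run at the point $x_{k+1}$ given by (2.6) with $t=\rho_k$.

In both cases $\rho_{k+1}\le2K\tau\rho_k$ and

$$T_{k+1}-T_k=O(\rho_{k-1}),\qquad \bar u_{k+1}-\bar u_k=O(\rho_{k+1}).$$

Summation gives $\|T_k-I\|=O(\tau)\le1/10$, so the construction continues indefinitely. The charts converge to a chart $(T_*,u^*)$, and $\bar u_k-u^*=O(\tau\rho_k)$. With $x^*=(u^*,0,0)$, condition (2.3) yields

$$\rho_k/5\le\|x_k-x^*\|=O(\rho_k).\tag{2.15}$$

We now join the maps $\Psi_k$. Put

$$E_k=\Psi_{k+1}-\Psi_k=(\Psi_{k+1}-\Phi_{k+1})+(\Phi_{k+1}-\Psi_k).$$

The first bracket vanishes to first order at $x_{k+1}$, and its second derivative is $O(\|T_{k+2}-T_{k+1}\|)=O(\rho_k)$. The second bracket is zero or is estimated by Lemma 2.1(iii). Consequently,

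$$D^jE_k(x)=O(\rho_k^{3-j})\qquad\text{for }\|x-x^*\|\le\rho_k,\quad j=0,1,2.\tag{2.16}$$

Let $\chi$ be a smooth function equal to one on the ball of radius $1/20$ and to zero outside the ball of radius $1/10$. Define

$$(f,c)(x)=\Psi_0(x)+\sum_{k\ge0}\chi\Big(\frac{x-x^*}{\rho_k}\Big)E_k(x).$$

By (2.16), the $j$th derivative of the $k$th term is $O(\rho_k^{3-j})$ for $0\le j\le3$. The series therefore converges uniformly together with its first two derivatives.

Since $E_k$ is quadratic, the third derivative of the $k$th term vanishes outside the shell $\rho_k/20\le\|x-x^*\|\le\rho_k/10$. These shells are disjoint. The partial sums thus have uniformly bounded third derivatives, and the limit has Lipschitz continuous second derivatives.

At $x^*$, the value and first two derivatives of $(f,c)$ are the limits of those of $\Psi_k$. These are the value and derivatives of $\Phi_{T_*,u^*}$, which proves (i).

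By (2.15), near $x_k$ the cutoffs with index less than $k$ equal one and the others vanish. Hence $(f,c)=\Psi_k$ near $x_k$, and each constructed run is an initial segment of a run of Algorithm 1.1 on this one problem.

If there were infinitely many restarts, the rule would return $\|y\|_\infty>\Gamma+1$ on runs contained in arbitrarily small neighborhoods of $x^*$. This contradicts boundedness. There is therefore a last run, which is infinite.

Along that run $\rho_{k+1}\asymp\rho_k\rho_{k-1}$ by (2.3), so (2.14) follows from (2.15) after renumbering. Decreasing $\tau$ ensures $\varepsilon_k\le\delta$.

Finally, let $a_k=\log(1/\varepsilon_k)$. By (2.14), each term of the sequence $a_k+\log C$ is at most the sum of its two predecessors. Each term of $a_k-\log C$ is at least the corresponding sum. Since $a_k\to\infty$, comparison with the Fibonacci numbers gives $a_k\asymp((1+\sqrt5)/2)^k$. Also $\varepsilon_{k+1}/\varepsilon_k^2\asymp1/\varepsilon_{k-2}\to\infty$. □

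### 2.3. The complete algorithm with an SIQP step

We now show that the safeguards of [6, Algorithm 4.1] do not alter this run. That algorithm uses the merit function and model

$$\phi(x)=f(x)+\sigma\|[c(x)]^-\|_1,\qquad M_k(s)=f_k+g_k^Ts+\tfrac12s^TH_ks+\sigma\|[\ell(s)]^-\|_1 .$$

The predictor step $s^P$ minimizes this model over a trust region, with a positive-definite matrix $B_k$ in place of $H_k$. The Cauchy step $s^{CP}$ minimizes $M_k$ on the segment from $0$ to $s^P$. Subproblem (SIQP-E) then minimizes $M_k(s^{CP}+d)$ subject to three requirements:

- the linearized constraints satisfied at $s^{CP}$ remain satisfied;
- the derivative of $M_k$ at $s^{CP}$ along $d$ is nonpositive (the descent constraint);
- $d$ lies in a trust region.

In the descent constraint, violated constraints carry the weight $-1$, as in [6, (4.24)]; the two cases are interchanged in the printed formula (4.39). An iteration is very successful if the ratio of actual to predicted decrease is at least $\eta_{VS}<1$. The step is then accepted, and both new radii are at least a fixed $\Delta_R>0$.

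**Theorem 2.2. (SIQP-E lower bound)** *Fix a bounded rule, $\sigma\ge2$, $\lambda_B>0$, and the other parameters and positive initial radii of* [6, Algorithm 4.1]. *Suppose that $B_k\succeq\lambda_BI$, that $H_k=H(x_k,y_k^F)$, and that a local solution of* (SIQP-E) *of least norm is used at every iteration. Then the problem and run in Theorem 2.1 may be chosen so that this algorithm generates the same run, with every iteration very successful.*

**Proof.** Constants, and the choice of $\tau$, may now depend on the fixed parameters. We argue by induction along the run, using the notation of Lemma 2.1 at $x_k$.

Let $y^*=(1,1,1,1,0)$. Then $\sigma\|[\ell]^-\|_1\ge-y^{*T}\ell$, and both $c_k$ and $g_k-J_k^Ty^*$ are $O(\rho)$. Comparing $s^P$ with the zero step gives $\lambda_B\|s^P\|^2=O(\rho)(1+\|s^P\|)$. Hence $s^{CP}=O(\sqrt\rho)$.

Let $(s,\pi)$ be the KKT pair of Lemma 2.1. For any $t=s+d$,

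$$M_k(t)-M_k(s)=G(t)+\tfrac12d^TH_kd,\qquad G(t)\overset{\rm def}{=}\pi^T\ell(t)+\sigma\|[\ell(t)]^-\|_1 .$$

The function $G$ is convex and $G(s)=0$. Since $\pi_1,\pi_2,\pi_3=1+O(\rho)$ and $\pi_4,\pi_5\in[0,1]$, every constraint contributes nonnegatively to $G$, and $G(t)\ge\frac12\sum_{i\le3}|\ell_i(t)|$.

Write $d$ in the coordinates $(p,q,\zeta)$. By (2.9), $d_q=O(G(t)+|\beta|\|d_p\|)$. It follows from (2.8) that, for a constant $\delta_1>0$ independent of $\tau$,

$$d^TH_kd\ge\tfrac12\|d_p\|^2-\tfrac12G(t)\qquad\text{whenever }\|d\|\le\delta_1.$$

Moreover, $G(t)+\|d_p\|^2>0$ unless $d=0$. Indeed, if this sum vanishes then $d_q=0$, and changing $\zeta$ alone in either direction makes $G$ positive.

Thus $M_k(t)>M_k(s)$ for $0<\|d\|\le\delta_1$. For the same points, the derivative of $M_k$ at $t$ along $s-t$ is at most $-G(t)-d^TH_kd<0$.

Taking $t=s^{CP}$ shows that $s-s^{CP}$ satisfies the descent constraint. It also satisfies the other requirements when $\tau$ is small. The feasible set of (SIQP-E) is convex, so $s-s^{CP}$ is its only local solution within distance $\delta_1$. Its norm is $O(\sqrt\rho)$, so it is the solution of least norm. The full step is $s$, and it gives at least the Cauchy decrease.

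It remains to check acceptance. We have $\phi(x_k)\ge\alpha^2/2\ge\rho^2/32$. Equations (2.8) and (2.11) give

$$M_k(s)=\tfrac12\big((\alpha+p_1)^2+p_2^2+(\gamma+p_3)^2\big)+\zeta+O(\rho|\beta|)=O(\tau\rho^2).$$

Also $\phi(x_{k+1})=O(\beta^2+|\beta_+|+\zeta)=O(\tau\rho^2)$. The ratio of actual to predicted decrease is therefore $1+O(\tau)$. The iteration is very successful and the radii remain bounded below, which completes the induction. □

In particular, no choice of bounded rule preserves the quadratic rate of [6, Theorem 4.2] when the LICQ is replaced by the MFCQ.

## 3. A rule that attains the bound

The rule below uses the previous Hessian to predict the solution. It then solves a convex subproblem centered at that prediction, and chooses a multiplier supported on the resulting active set. The use of an auxiliary quadratic program follows Fischer [5]. Step 1 uses the identification technique of [3], and Step 2 is a stabilized step in the sense of [7, 12].

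**Algorithm 3.1.** Computing $y_k^F$. Unmarked problem functions are evaluated at $x_k$.

1. Solve $\mathrm{QP}(x_k,I)$ for $(s^P,y^P)$. Set $\mu=\|s^P\|$ and $\mathcal A_k=\{i:c_i\le\sqrt\mu\}$. If $k=0$ or $\mu=0$, return $y^P$.
2. Solve the following system, or return $y^P$ if it is singular:
$$\big(H_{k-1}+\mu^{-1}J_{\mathcal A_k}^TJ_{\mathcal A_k}\big)\hat s=-(g-J^Ty^F_{k-1})-\mu^{-1}J_{\mathcal A_k}^Tc_{\mathcal A_k}.$$
3. Let $\tilde s$ minimize $g^Ts+\|s-\hat s\|^2/(2\mu)$ subject to $\ell(s)\ge0$. Set $W=\{i\in\mathcal A_k:\ell_i(\tilde s)=0\}$.
4. Let $y$ minimize $\|g-J^Ty\|$ over vectors $y\ge0$ supported in $W$. Return $y$ if this residual is at most $\sqrt\mu$, and $y^P$ otherwise.

Ties are broken in any fixed way. Throughout this section Assumption 1.1 holds, and constants depend only on the problem. At a point $x$ we write $\xi=x-x^*$ and $\varepsilon=\|\xi\|$.

### 3.1. Local properties of the subproblem

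We use Hoffman's bound [8]: the distance from $v$ to a nonempty polyhedron $\{v:Av\ge a\}$ is at most $\|[Av-a]^-\|$ times a constant depending only on $A$. Define

$$b(v)=\|[J^*_{\mathcal A}v]^-\|+\max(0,g^{*T}v).$$

This function is subadditive, and $b(v)=O(\|J^*_{\mathcal A}v\|)$. Scale the MFCQ direction $d$ so that every component of $J_{\mathcal A}(x)d$ is at least one near $x^*$.

**Lemma 3.1.**

(i) *If $y\ge0$, $y_{\mathcal I}=0$, and $\omega=\varepsilon+\|g-J^Ty\|$ is sufficiently small, then some $\bar y\in Y$ satisfies $\operatorname{supp}\bar y\subseteq\operatorname{supp}y$ and $y-\bar y=O(\omega)$.*

(ii) *Let $\mathcal M$ consist of $I$ and the symmetric matrices sufficiently close to $\{H(x^*,y):y\in Y\}$. There are $\lambda,\kappa>0$ such that*

$$v^TMv\ge\lambda\|v\|^2-\kappa b(v)^2\qquad\text{for all }v\text{ and all }M\in\mathcal M.\tag{3.1}$$

**Proof.** We have $\|y\|_1\le y^TJd=O(1)$, so $g^*-J^{*T}y=O(\omega)$. Each of the finitely many cones $\{J_S^{*T}v:v\ge0\}$, $S\subseteq\mathcal A$, either contains $g^*$ or has positive distance from it. For small $\omega$, the cone with $S=\operatorname{supp}y$ therefore contains $g^*$. Hoffman's bound gives (i).

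The same bound on $\|y\|_1$ shows that $Y$ is compact. Hence, for some $\lambda\in(0,1]$, we have $v^TH(x^*,y)v\ge3\lambda\|v\|^2$ for all $v\in\mathcal C$ and $y\in Y$. Hoffman's bound gives $\operatorname{dist}(v,\mathcal C)=O(b(v))$, so for arbitrary $v$,

$$v^TH(x^*,y)v\ge3\lambda\|v\|^2-O(\|v\|b(v))\ge2\lambda\|v\|^2-\kappa b(v)^2 .$$

Perturbing the matrix by at most $\lambda$ gives (ii). □

The next lemma collects estimates of a standard kind (see [3, 11]). We prove them in the form needed here.

**Lemma 3.2.** *There is $\Delta>0$ such that, for small $\varepsilon$ and $M\in\mathcal M$, the problem $\mathrm{QP}(x,M)$ has a KKT pair $(s,\pi)$ with $\|s\|<\Delta$. Every such pair satisfies*

$$\|s\|\asymp\varepsilon,\qquad b(\xi+s)=O(\varepsilon^2),\qquad \pi_{\mathcal I}=0,\qquad\operatorname{dist}(\pi,Y)=O(\varepsilon),$$

*where the first relation means $s=0$ if $\varepsilon=0$.*

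**Proof.** For a suitable constant $C$, the step $-\xi+C\varepsilon^2d$ is feasible and has objective value $O(\varepsilon)$. A feasible $s$ with $\|s\|=\Delta$ satisfies $J^*_{\mathcal A}s\ge-O(\varepsilon)$, and hence $g^Ts\ge b(s)-O(\varepsilon)$. Choose $\Delta$ so small that $\kappa b(s)\le2$. By (3.1), the objective at such an $s$ is at least $\lambda\Delta^2/2-O(\varepsilon)$. A minimizer over the feasible part of the ball thus has norm less than $\Delta$, and is a KKT point.

Now take any KKT pair with $\|s\|<\Delta$. Put $v=\xi+s$ and $\omega=\varepsilon+\|v\|$. For small $\Delta$ we have $\pi_{\mathcal I}=0$, and Lemma 3.1(i) applies because $g-J^T\pi=-Ms$. It gives $\bar\pi\in Y$, supported in $\operatorname{supp}\pi$, with $\pi-\bar\pi=O(\omega)$.

Taylor expansion gives $\ell_{\mathcal A}(s)=J^*_{\mathcal A}v+O(\varepsilon\omega)$. By complementarity, $J_i^*v=O(\varepsilon\omega)$ on $\operatorname{supp}\pi$. Feasibility and $g^*=J^{*T}\bar\pi$ then give $b(v)=O(\varepsilon\omega)$. Furthermore,

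$$v^TMv=v^T(J^T\pi-g)+v^TM\xi=(\pi-\bar\pi)^TJ^*v+O(\varepsilon\|v\|)=O(\varepsilon\omega^2+\varepsilon\|v\|).$$

Inequality (3.1) yields $v=O(\varepsilon)$. This proves every assertion except $\varepsilon=O(\|s\|)$.

For the last assertion, note that $J_i\xi=O(\|s\|+\varepsilon^2)$ on $\operatorname{supp}\pi$. Hence

$$\xi^TH(x^*,\bar\pi)\xi=-\xi^TMs+(\pi-\bar\pi)^TJ\xi+O(\varepsilon^3)=O(\varepsilon\|s\|+\varepsilon^3).$$

Also $b(\xi)=O(\|s\|+\varepsilon^2)$. Applying (3.1) gives $\varepsilon^2=O(\varepsilon\|s\|+\varepsilon^3)$, as required. □

### 3.2. Local convergence

For small $\varepsilon=\varepsilon_k>0$, Lemma 3.2 shows that $\mu\asymp\varepsilon$, and therefore $\mathcal A_k=\mathcal A$.

**Lemma 3.3.** *If $\varepsilon_k$ is small, then $\operatorname{dist}(y_k^F,Y)=O(\varepsilon_k)$ and $[y_k^F]_{\mathcal I}=0$, regardless of the earlier iterations. If Step 4 is reached and $W$ contains the support of a member of $Y$, then $y_k^F-\bar y=O(\varepsilon_k)$ for some $\bar y\in Y$ supported in $W$.*

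**Proof.** If $W$ contains such a support, the residual in Step 4 is $O(\varepsilon_k)$. The test is passed, and Lemma 3.1(i) supplies $\bar y$. Conversely, if the test is passed, Lemma 3.1(i) shows that $W$ contains such a support. In every other case $y_k^F=y^P$, and Lemma 3.2 applies. □

**Lemma 3.4.** *Suppose that $\varepsilon=\varepsilon_k>0$ and that $\eta=\max(\varepsilon_k,\varepsilon_{k-1})$ is small. Then Step 4 is reached, $\xi+\tilde s=O(\eta\varepsilon)$, and $W$ contains the support of a member of $Y$.*

**Proof.** We first estimate $\hat s$. By Lemma 3.3, some $y^\circ\in Y$ satisfies $y^F_{k-1}-y^\circ=O(\eta)$. Thus $M=H_{k-1}=H(x^*,y^\circ)+O(\eta)$ belongs to $\mathcal M$.

Let $N$ be the matrix in Step 2. Since $b(v)=O(\|J_{\mathcal A}v\|+\varepsilon\|v\|)$, inequality (3.1) gives

$$v^TNv\ge\tfrac\lambda2\|v\|^2+\tfrac1{2\mu}\|J_{\mathcal A}v\|^2\qquad\text{for all }v.\tag{3.2}$$

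In particular, $N$ is nonsingular. For $v=\xi+\hat s$ we have $Nv=a+J_{\mathcal A}^Th$, where

$$a=M\xi-(g-J^Ty^\circ)=O(\eta\varepsilon),\qquad h=[y^F_{k-1}-y^\circ]_{\mathcal A}+\frac{J_{\mathcal A}\xi-c_{\mathcal A}}{\mu}=O(\eta).$$

By (3.2) and Young's inequality, $\|J_{\mathcal A}v\|^2=O(\mu\|a\|^2+\mu^2\|h\|^2)$. Hence $J_{\mathcal A}v=O(\eta\varepsilon)$, and $Mv=a+J_{\mathcal A}^Th'$ with $h'=O(\eta)$.

Decompose $v=v_N+v_R$ orthogonally, with $v_N$ in the null space of $J^*_{\mathcal A}$. Then $v_R=O(\|J_{\mathcal A}^*v\|)=O(\eta\varepsilon+\varepsilon\|v\|)$. Since $b(v_N)=0$ and $J_{\mathcal A}v_N=O(\varepsilon\|v_N\|)$,

$$\lambda\|v_N\|^2\le v_N^T(a+J_{\mathcal A}^Th'-Mv_R)=O(\eta\varepsilon+\varepsilon\|v\|)\,\|v_N\|.$$

It follows that

$$\xi+\hat s=O(\eta\varepsilon),\qquad\ell_{\mathcal A}(\hat s)=O(\eta\varepsilon).\tag{3.3}$$

We next estimate $t=\tilde s-\hat s$. For a suitable $C$, the point $\hat s+C\eta\varepsilon d$ is feasible in Step 3. Comparison with it gives $g^Tt+\|t\|^2/(2\mu)\le O(\eta\varepsilon)$. On the other hand,

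$$g^Tt=(g-J^Ty^\circ)^Tt+y^{\circ T}\big(\ell(\tilde s)-\ell(\hat s)\big)\ge-O(\varepsilon\|t\|+\eta\varepsilon).$$

Thus $t=O(\sqrt\eta\,\varepsilon)$. A multiplier $\pi$ for Step 3 consequently satisfies $\pi_{\mathcal I}=0$ and $g-J^T\pi=-t/\mu=O(\sqrt\eta)$. Lemma 3.1(i) gives $\bar\pi\in Y$ with

$$\operatorname{supp}\bar\pi\subseteq\operatorname{supp}\pi\subseteq W,\qquad\pi-\bar\pi=O(\varepsilon+\|t\|/\mu).$$

For $i\in W$ we have $J_it=-\ell_i(\hat s)=O(\eta\varepsilon)$. Therefore

$$\|t\|^2/\mu=(\pi-\bar\pi)^TJt-(g-J^T\bar\pi)^Tt=O(\eta\varepsilon^2+\eta\|t\|).$$

Since $\mu\asymp\varepsilon\le\eta$, this gives $t=O(\eta\varepsilon)$. Together with (3.3), it completes the proof. □

**Theorem 3.1. (Matching upper bound)** *Algorithm 3.1 is a bounded rule. Under Assumption 1.1 there are $\delta,C>0$ such that, when Algorithm 1.1 uses this rule and $\varepsilon_{k-1}\le\delta$, the iterates $x_k$ and $x_{k+1}$ are well defined and*

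$$\varepsilon_k\le C\varepsilon_{k-1},\qquad\varepsilon_{k+1}\le C\varepsilon_k\varepsilon_{k-1}.$$

*Every run that comes sufficiently close to $x^*$ therefore converges to it Q-superlinearly, with R-order at least $(1+\sqrt5)/2$.*

**Proof.** Lemma 3.3 gives boundedness, and shows that $H_j\in\mathcal M$ whenever $\varepsilon_j$ is small. Lemma 3.2 then gives existence of the steps and the first inequality. In particular, $\eta=O(\varepsilon_{k-1})$. If $\varepsilon_k=0$ then $s_k=0$, so assume that $\varepsilon=\varepsilon_k>0$.

By Lemmas 3.3 and 3.4, some $\bar y\in Y$ satisfies $\bar y^T\ell(\tilde s)=0$ and $H_k=H(x^*,\bar y)+O(\varepsilon)$. Hence

$$r\overset{\rm def}{=}g+H_k\tilde s-J^T\bar y=H_k(\xi+\tilde s)+O(\varepsilon^2)=O(\eta\varepsilon).$$

Let $\pi$ be a multiplier for $s_k$, and put $t=s_k-\tilde s$. Then $H_kt=J^T(\pi-\bar y)-r$. Complementarity and feasibility give

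$$t^TH_kt=-\pi^T\ell(\tilde s)-\bar y^T\ell(s_k)-r^Tt\le\|r\|\|t\|.$$

Also $b(t)\le b(\xi+s_k)+b(-\xi-\tilde s)=O(\eta\varepsilon)$. Inequality (3.1) yields $t=O(\eta\varepsilon)$, and so

$$\varepsilon_{k+1}=\|\xi+\tilde s+t\|=O(\varepsilon_k\varepsilon_{k-1}).$$

Once an error is sufficiently small, the two inequalities keep all later errors small and force them to zero. The R-order follows by the Fibonacci comparison used in Theorem 2.1. □

## 4. Conclusions and future work

Under Assumption 1.1, the best R-order that a bounded rule can guarantee for Algorithm 1.1 is exactly $(1+\sqrt5)/2$. The lower bound needs only one dependence among the active gradients, holds in the presence of strictly positive multipliers, and carries over to the complete SIQP-E method of [6]. The rule that attains it uses one Hessian of the Lagrangian per iteration and meets the accuracy requirement of [6], measured as distance to $Y$.

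The lower bound is a worst-case statement in exact arithmetic, and both the problem and the starting point depend on the rule. It does not apply to estimates that use second derivatives at the current point. Nor does it apply to methods that relax or discard linearized constraints, such as stabilized SQP and the SEQP variant of [6]. The upper bound is proved for the local iteration only.

Two questions remain open. One is whether a randomized rule can do better, since our construction reacts to each estimate. The other is whether the optimal order increases for analytic problems, for which the cutoff construction is unavailable.
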